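\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\test}{\mathrm{test}}

\title{A Short Proof of Conformal Coverage\\Under Feedback Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In design problems, a model fit to the training data chooses the input on which it will be tested. Fannjiang, Bates, Angelopoulos, Listgarten and Jordan named this setting feedback covariate shift and proved that a weighted conformal confidence set has finite-sample coverage under it. Their proof, and the later ones we know of, first determine the conditional distribution of the test point given the unordered data. We show that this step can be omitted. The definition of the weighted quantile says that a certain sum of $n+1$ terms is nonnegative. When the terms are evaluated on i.i.d.\ data, each has mean equal to the coverage under feedback minus the nominal level, and the theorem follows. The proof needs no auxiliary lemma and no sum over permutations, and it allows tied scores. With one change, it also gives exact coverage for the randomized confidence set.
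\end{abstract}

\section{Coverage when the data choose the test point}

Suppose a laboratory has measured the brightness of $n$ fluorescent proteins. It fits a model to the measurements, lets the model pick the next protein to synthesize, and reports a range of plausible brightness values for that protein. The same $n$ measurements have now been used both to select the protein and to calibrate the range. Why should the range be right as often as advertised?

Fannjiang et al.\ \cite{fannjiang} call this situation \emph{feedback covariate shift} (FCS), and their main theorem supplies a range with the advertised accuracy. Our subject is the proof of that theorem. We show that it needs only one ingredient beyond the averaging proof for independent and identically distributed (i.i.d.) data, namely the definition of a likelihood ratio.

\subsection{The coverage guarantee}

Write $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, for the training data and $Z_\test=(X_\test,Y_\test)$ for the test point. Inputs lie in a measurable space $\mathcal X$, and labels are real.

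\begin{definition}
Let $C$ assign to each input a subset of $\R$ computed from the training data. We say that $C$ has \emph{coverage} at miscoverage level $\alpha\in(0,1)$ if
\[
\Prob\big(Y_\test\in C(X_\test)\big)\ge 1-\alpha,
\]
and \emph{exact coverage} if equality holds.
\end{definition}

The probability averages over the training data as well as the test point, and $n$ is fixed throughout.

\subsection{Our contributions}

We prove the main theorem of \cite{fannjiang} for the same confidence set and under the same hypotheses. The proof considers the $n+1$ quantities
\[
(\text{likelihood ratio of point } i)\times\big(\one\{\text{score of point } i\le\text{threshold}\}-(1-\alpha)\big)
\]
on i.i.d.\ data and makes three observations. The mean of the last quantity is the coverage under FCS minus $1-\alpha$; all the quantities have the same mean; and their sum is nonnegative. No result from the conformal literature is used. The same observations give the exact coverage and data splitting theorems of \cite{fannjiang}.

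The theorems and confidence sets belong to earlier authors, as do the individual tools, which we credit next. Our contribution is the shorter proof under feedback.

\subsection{Prior work}

Conformal prediction was developed for exchangeable data \cite{vovk} and extended to standard covariate shift, where the test distribution is fixed in advance, by Tibshirani et al.\ \cite{tibshirani}. The proof in \cite{fannjiang} adapts their approach. It introduces pseudo-exchangeable random variables and expresses the law of the test score, given the multiset of data, through sums over $(n+1)!$ permutations. From this it derives a quantile lemma and a general coverage theorem. It then checks that FCS data are pseudo-exchangeable and reduces the permutation sums to likelihood ratios. The argument is written out for distinct scores.

Later treatments dispense with pseudo-exchangeability but keep the conditioning. Prinster et al.\ \cite{prinster} apply it to an arbitrary joint density; see also Angelopoulos et al.\ \cite[Section~7.5]{abb}. Barber and Tibshirani \cite[Section~4.6]{bt} recover FCS within a general theory of conditioning on partial information, and Jonkers and Ziegel \cite{jz} build predictive distributions on the same conditional law. The proofs in \cite{prinster,abb,bt} are the simplest we know of that cover FCS. They also apply to settings that we do not treat.

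Two other arguments are the direct sources of ours. The first proves coverage for exchangeable data by averaging the defining inequality of the quantile over positions, as presented in \cite[Section~2.1]{bt}. The second passes to a product measure before averaging, a device we credit to Harrison \cite{harrison}. Harrison proves validity of importance sampling $p$-values for a fixed likelihood ratio, with the help of a deterministic inequality for weighted ranks. Under standard covariate shift, Meghrazi and Li \cite[Appendix~A.2]{ml} use this change of measure for weighted e-values, and Pournaderi \cite[Theorem~3.1]{pournaderi} notes that split conformal coverage needs only the density of the joint law with respect to the product measure. These results assume a test point that is independent of the other data, and we claim nothing new for that case.

\section{Coverage by averaging over positions}

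\subsection{The data model}

Let $P=P_X\times P_{Y\mid X}$. Under FCS, the data arise as follows.
\begin{enumerate}
\item The training points $Z_1,\dots,Z_n$ are i.i.d.\ from $P$.
\item Their multiset $D$ determines an input distribution $\tilde P_{X;D}$, from which $X_\test$ is drawn.
\item Given all of these, $Y_\test$ is drawn from $P_{Y\mid X}$ at $X=X_\test$.
\end{enumerate}
As in \cite{fannjiang}, every $\tilde P_{X;D}$ is assumed absolutely continuous with respect to $P_X$. We write $v(x;D)\in[0,\infty)$ for the likelihood ratio, so that
\begin{equation}\label{eq:ratio}
\tilde P_{X;D}(dx)=v(x;D)\,P_X(dx).
\end{equation}

\paragraph{Scores and weights.}
A score function assigns a real number $S((x,y),D)$ to a point and a multiset, for instance the absolute residual at $(x,y)$ of a model fit to $D$. Both $S$ and $v$ are understood to be jointly measurable. For a vector $z=(z_1,\dots,z_{n+1})$ of points $z_i=(x_i,y_i)$, let $z_{-i}$ be the multiset of all entries but the $i$-th, and put
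\[
s_i(z)=S(z_i,z_{-i}),\qquad v_i(z)=v(x_i;z_{-i}).
\]
We usually suppress the argument $z$. Sums over $i$ run from $1$ to $n+1$.

\subsection{Averaging for i.i.d.\ data}

We first recall the argument without shift. Let $q$ be the empirical $(1-\alpha)$-quantile of $s_1,\dots,s_{n+1}$. At least a fraction $1-\alpha$ of the scores are at most $q$, which is to say that
\[
\sum_i\big(\one\{s_i\le q\}-(1-\alpha)\big)\ge0 .
\]
For i.i.d.\ data the terms have a common mean, which must therefore be nonnegative. For the last term, this is the coverage guarantee.

\subsection{Averaging under feedback}

Under FCS, we multiply the $i$-th term by $v_i$ and define the threshold as
\begin{equation}\label{eq:q}
q(z)=\inf\Big\{t\in\R:\ \sum_i v_i\big(\one\{s_i\le t\}-(1-\alpha)\big)\ge0\Big\}.
\end{equation}
The confidence set is
\begin{equation}\label{eq:set}
C_\alpha(x)=\big\{y\in\R:\ s_{n+1}(z)\le q(z)\ \text{ for } z=(Z_1,\dots,Z_n,(x,y))\big\}.
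\end{equation}
Dividing the inequality in \eqref{eq:q} by $\sum_i v_i$ shows that $q$ is the $(1-\alpha)$-quantile of $\sum_i w_i\delta_{s_i}$, where $w_i=v_i/\sum_j v_j$. Thus \eqref{eq:set} is precisely the full conformal set of \cite{fannjiang}.\footnote{If every $v_i$ is zero, the weights in \cite{fannjiang} are undefined, while \eqref{eq:q} gives $q=-\infty$ and the candidate is excluded. Any other convention can only enlarge the set.}

\begin{theorem}[Theorem 1 in \cite{fannjiang}]\label{thm:main}
Let the data follow FCS, with $\tilde P_{X;D}\ll P_X$ for every $D$. For every score function and every $\alpha\in(0,1)$,
\[
\Prob\big(Y_\test\in C_\alpha(X_\test)\big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The idea is to leave the weights unnormalized and to keep averaging over i.i.d.\ data. The terms of the sum then remain symmetric, while the factor $v_{n+1}$ turns the mean of the last term into an expectation under FCS. Randomizing the threshold makes the sum zero on average, which yields exact coverage (Theorem~\ref{thm:exact} in Appendix~\ref{app:exact}).

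\paragraph{Relationship with earlier proofs.}
The proofs by conditioning use the form of the joint law, its symmetry, and the defining property of a quantile, and so does ours. They go on to identify a conditional distribution on the orderings of the data, reduce it to the weights $w_i$, apply the quantile property conditionally, and integrate. None of those four steps is needed here. Appendix~\ref{app:cond} shows that the conditional law of the test score is instead a by-product of our argument.

One could also adapt Harrison's approach to FCS. That would call for the weighted rank inequality and for a translation from $p$-values to quantiles, such as \cite[Lemma~1]{bt}. We avoid both because all $n+1$ scores are compared with a single threshold, whose definition is already the inequality we need. Since the scores are never ranked, ties require no separate treatment.

\subsection{Data splitting}

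Suppose the score and the test distribution are built from a separate sample, which we hold fixed, and $Z_1,\dots,Z_n$ serve only for calibration. This is the case of Theorem~\ref{thm:main} in which $S$ and $v$ ignore $D$. The split conformal set of \cite{tibshirani,fannjiang} computes its quantile after moving the mass $w_{n+1}$ from $s_{n+1}$ to $+\infty$. Doing so cannot lower the quantile, so that set contains $C_\alpha$ and has coverage. The randomized split set of \cite[Corollary~1]{fannjiang} is the corresponding case of Theorem~\ref{thm:exact}.

\section{Discussion}

The dependence of the test input on the training data enters the proof at a single place: the density of the data with respect to $P^{n+1}$ is a function of all $n+1$ points. Because this density ignores the order of the first $n$ points, exchanging two points exchanges their weights and leaves the other weights alone. This explains why the $i$-th weight is computed from the design procedure run on $z_{-i}$.

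It also marks the limit of the argument as written. After several rounds of feedback, the density depends on the order of the earlier points, and the valid weights of \cite{prinster} involve sums over orderings. For the one-round setting of \cite{fannjiang}, those sums are needed neither in the method nor in its proof.

\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theHsection}{appendix.\arabic{section}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\E_0$ denote expectation over $z\sim P^{n+1}$, and put
\[
T_i=v_i\big(\one\{s_i\le q\}-(1-\alpha)\big),\qquad i=1,\dots,n+1 .
\]

\emph{The last term measures coverage.} By \eqref{eq:ratio}, the law of $(Z_1,\dots,Z_n,Z_\test)$ is
\[
P(dz_1)\cdots P(dz_n)\;v(x_{n+1};z_{-(n+1)})\,P_X(dx_{n+1})\,P_{Y\mid X}(dy_{n+1}\mid x_{n+1})
=v_{n+1}(z)\,P^{n+1}(dz).
\]
Hence $T_{n+1}$ is integrable and, by \eqref{eq:set},
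\[
\E_0T_{n+1}=\Prob\big(Y_\test\in C_\alpha(X_\test)\big)-(1-\alpha).
\]

\emph{The terms have equal means.} Exchanging $z_i$ and $z_{n+1}$ preserves $P^{n+1}$. It exchanges the pairs $(s_i,v_i)$ and $(s_{n+1},v_{n+1})$ and fixes the other pairs, so it fixes $q$ and turns $T_{n+1}$ into $T_i$. Hence $\E_0T_i=\E_0T_{n+1}$.

\emph{The sum is nonnegative.} If every $v_i$ is zero, so is every $T_i$. Otherwise $q$ is finite, and the inequality in \eqref{eq:q} holds at $t=q$ by right-continuity. In both cases $\sum_iT_i\ge0$.

Therefore
\[
\Prob\big(Y_\test\in C_\alpha(X_\test)\big)-(1-\alpha)=\frac1{n+1}\,\E_0\sum_iT_i\ \ge\ 0. \tag*{$\square$}
\]

\subsection{The same argument gives exact coverage}\label{app:exact}

We recall the randomized set of \cite{fannjiang}. When $\sum_iv_i>0$, let $F(t)=\sum_iw_i\one\{s_i\le t\}$, with $F(-\infty)=0$, and define
\[
\ell=\inf\big\{t\in\R:\ F(t)<1-\alpha\le F(t)+F(q)-F(q-)\big\},
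\qquad
\theta=\frac{F(q)-(1-\alpha)}{F(q)-F(\ell)} .
\]
Every $t$ slightly below $q$ has $F(t)=F(q-)<1-\alpha$, and so belongs to the set defining $\ell$. Hence $\ell<q$ and $F(\ell)<1-\alpha\le F(q)$. It follows that $\theta\in[0,1)$ is well defined and satisfies
\begin{equation}\label{eq:mix}
\theta F(\ell)+(1-\theta)F(q)=1-\alpha .
\end{equation}
When $\sum_iv_i=0$, put $\ell=-\infty$ and $\theta=0$. The set $C^{\mathrm{rand}}_\alpha$ is defined as in \eqref{eq:set}, except that, given the data, the threshold for a candidate is $\ell$ with probability $\theta$ and $q$ otherwise. Only the draw at the true label affects coverage, so the dependence between draws at different candidates plays no role.

\begin{theorem}[Theorem 3 in \cite{fannjiang}]\label{thm:exact}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\Prob\big(Y_\test\in C^{\mathrm{rand}}_\alpha(X_\test)\big)=1-\alpha .
\]
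\end{theorem}

\begin{proof}
In the definition of $T_i$, replace the indicator by
\[
\theta\,\one\{s_i\le\ell\}+(1-\theta)\,\one\{s_i\le q\}.
\]
For $i=n+1$ this is the probability of covering the true label given the data, so $\E_0T_{n+1}$ is again the coverage minus $1-\alpha$. Exchanging two points fixes $\ell$ and $\theta$ as well as $q$, so the means are again equal. By \eqref{eq:mix}, $\sum_iT_i=0$.
\end{proof}

\subsection{The conditional law as a by-product}\label{app:cond}

Nothing above depends on this subsection, which is included for comparison with earlier proofs. Let $g:\R\to\R$ and $h=h(z)$ be bounded and measurable, with $h$ invariant under permutations of $z$. Put $G=\sum_iw_i\,g(s_i)$, taking $G=0$ if every $v_i$ is zero. The terms
\[
T_i=v_i\,h\,\big(g(s_i)-G\big)
\]
sum to zero, and they have equal means under $\E_0$ by the exchange used in Appendix~\ref{app:main}. Hence $\E_0T_{n+1}=0$, which says that $\E[h\,g(s_{n+1})]=\E[h\,G]$ under FCS. As $g$ and $h$ are arbitrary, the test score has conditional law $\sum_iw_i\delta_{s_i}$ given the unordered data. This is the FCS case of \cite[Proposition~1]{fannjiang}, with ties allowed.

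Establishing the conditional law in this way takes the whole argument of Appendix~\ref{app:main}, after which a proof by conditioning must still apply the quantile inequality and integrate. Running the argument on the coverage indicator gives the theorem directly.

\end{document}
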